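\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}

\begin{document}

\title{A Short Convergence Proof for the L-Shaped Method with
Decision-Dependent Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the finite convergence theorem of Pantuso and Hewitt
for the L-Shaped method with distribution-specific cuts. For linear second
stages, one identity for reduced costs yields both optimality and termination,
and covers feasibility and optimality cuts together. The proof needs no
reformulation, no finite family of cuts, and no extreme points or faces. We
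also treat integer second stages, and show that one bound in the original
assumptions requires a correction.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a set $\X\subseteq\R^{n_1}$ of first stage decisions, partitioned into
finitely many regions $(\X_d)_{d\in\D}$ with characteristic functions $\Ind_d$.
A decision in $\X_d$ causes the second stage data $\xi=(q,W,T,h)$ to follow a
distribution $\mathsf{P}_d$. Let
\[
Q(x,\xi)=\inf_{y\in\mathcal{Y}}\{q^\top y\mid Wy=h-Tx\},
\qquad Q_d(x)=\mathbb{E}_{\mathsf{P}_d}[Q(x,\xi)],
\]
where $\mathcal{Y}\subseteq\R^{n_2}$ and $W\in\R^{m_2\times n_2}$. We set
$Q_d(x)=\infty$ if the second stage is infeasible with positive probability.
The stochastic program with decision-dependent uncertainty is
\begin{equation}\label{eq:sp}
\min_{x\in\X}\ c^\top x+Q(x),
\qquad\text{where } Q(x)=Q_d(x)\text{ for }x\in\X_d .
\end{equation}
A point $x\in\X$ is \emph{feasible} if $Q(x)<\infty$. The problem is
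\emph{feasible and bounded} if its infimum is finite. In that case $Q(x)$ is a
real number at every feasible point.

Pantuso and Hewitt \cite{PH} solve \eqref{eq:sp} by an L-Shaped method whose
cuts are intended to act only in the region where they were generated. Their
main result \cite[Theorem 8]{PH} is that, for a feasible and bounded problem,
the method finds an optimal solution after finitely many iterations. The
purpose of this paper is to prove this result directly. Numbered references to
\cite{PH}, and our comments on its assumptions, concern the arXiv version.

Section~\ref{sec:lit} relates our proof to earlier ones.
Section~\ref{sec:method} describes the method, proves convergence for
continuous and for integer second stages, and examines the constants in the
cuts. Section~\ref{sec:concl} concludes.

\section{Literature and contribution}\label{sec:lit}

Finite convergence of methods of this kind is usually established in one of
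three ways. The first goes back to Benders \cite{Ben} and to Van Slyke and Wets
\cite{VSW}. The cuts are drawn from a finite family, indexed by extreme points
or rays of dual polyhedra, and no cut is repeated. This is the route of
\cite{PH}. For each of the two kinds of cut, the authors show that it removes
the current solution, that it is valid, and that it belongs to a finite family.
A seventh result reformulates the problem in terms of all the cuts, and the
theorem follows. The later applications of the method in \cite{DP,FGPW} also
index their duality-based cuts by extreme points.

The second way allows arbitrary optimal dual solutions, at the price of more
polyhedral geometry. Fang et al.\ \cite[Appendix A.2]{FYBW}, working with a
subproblem that is always feasible, show that each face of the dual polyhedron
accounts for at most one cut obtained from an exact solution. We recall a
related argument, based on the cells of a polyhedral function, from
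Ruszczy\'nski's treatment of cutting plane methods \cite{Rus}. The third way
applies when $\X$ is finite, and counts first stage solutions; see Laporte and
Louveaux \cite{LL} and Hooker \cite[Theorem 1]{Hoo}.

Our proof for continuous second stages counts the supports of \emph{primal}
solutions. It can be seen as a primal counterpart of the face count in
\cite{FYBW}, which is the closest argument we know. Its ingredients are
classical. Identity \eqref{eq:id} below is the one behind weak duality and
complementary slackness, and optimality at termination is the usual relaxation
argument. A common treatment of the two kinds of cut, by a different device,
appears in \cite{FSZ}.

Our contribution is to obtain the whole theorem from that one identity. This
replaces the seven preliminary results of \cite{PH} with two paragraphs. It
also removes the polyhedral step of the first two approaches: we need neither
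the existence of optimal extreme points nor the finiteness of the set of
extreme points or faces. The only objects counted are subsets of a finite set
of variables. As a result, the proof covers any choice of optimal dual
solutions. The cuts of \cite{PH} are defined for any such choice, but the
counting in \cite[Lemmas 3 and 6]{PH} requires extreme points, and the second
stage dual has none when the rows of $W$ are linearly dependent. For integer
second stages we give the third argument in a short form, and claim no new idea.

\section{The L-Shaped method and its convergence}\label{sec:method}

Let $L\in[-\infty,\infty)$ be a lower bound for $Q$ on $\X$. The
\emph{Relaxed Master Problem} is
\begin{equation}\label{eq:rmp}
\min\{c^\top x+\mu\mid x\in\X,\ \mu\geq L,\
(x,\mu)\text{ satisfies all cuts added so far}\}.
\end{equation}
Algorithm~\ref{alg:ls} is the method of \cite{PH}.

\begin{algorithm}[ht]
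\caption{L-Shaped method with distribution-specific cuts}\label{alg:ls}
\begin{algorithmic}
\For{$v=1,2,\ldots$}
\State Find an optimal solution $(x^v,\mu^v)$ of \eqref{eq:rmp}, and the index
$d$ with $x^v\in\X_d$
\If{$Q(x^v)=\infty$}
\State Add a feasibility cut for $d$
\ElsIf{$\mu^v<Q(x^v)$}
\State Add an optimality cut for $d$
\Else
\State \Return $x^v$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

When no finite $L$ is known, $\mu$ is initially left out of the optimization.
To cover this, we also allow the master step to return any pair $(x^v,-\infty)$
with $x^v\in\X$ that satisfies the cuts added so far. Since $\X$ is an
arbitrary set, the algorithm presupposes, here as in \cite{PH}, that the master
step can be carried out whenever \eqref{eq:rmp} is feasible. This holds, for
instance, if $L$ is finite and the regions are compact. We use the convention
$0\cdot(\pm\infty)=0$.

\subsection{Continuous second stage}\label{sec:cont}

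Let $\mathcal{Y}=\R^{n_2}_+$. The following is assumption A1 of \cite{PH}.

\begin{itemize}
\item[\textbf{B1}] Each $\mathsf{P}_d$ has finitely many scenarios
$\xi_{sd}=(q_{sd},W_{sd},T_{sd},h_{sd})$, $s\in\Sc_d$, with probabilities
$\pi_{sd}>0$.
\end{itemize}

The only outside result we use is the duality theorem of linear programming
\cite[Chapter 7]{Sch}, which is already needed to define the cuts: \emph{if
$\inf\{g^\top z\mid Az=b,\ z\geq0\}$ is finite, then it is attained, and the
dual $\max\{\lambda^\top b\mid A^\top\lambda\leq g\}$ has an optimal solution of
the same value.}

\subsubsection{Distribution-specific cuts}

The infeasibility of scenario $s\in\Sc_d$ is measured by
\[
\Psi_{sd}(x)=\min_{y,w^+,w^-\geq0}
\{\mathbf{1}^\top w^++\mathbf{1}^\top w^-\mid
W_{sd}y+w^+-w^-=h_{sd}-T_{sd}x\}.
\]
This value is finite and nonnegative, and it is zero exactly when the scenario
is feasible at $x$. If $x^v\in\X_d$ is infeasible, the method picks $s$ with
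$\Psi_{sd}(x^v)>0$ and an optimal dual solution $\sigma$ of this program. It
adds the \emph{feasibility cut}
\begin{equation}\label{eq:fc}
\sigma^\top(h_{sd}-T_{sd}x)\leq U_{sd}\,(1-\Ind_d(x)).
\end{equation}
If $x^v\in\X_d$ is feasible and $\mu^v<Q(x^v)$, the method picks an optimal dual
solution $\rho_s$ of each program $Q(x^v,\xi_{sd})$. It adds the
\emph{optimality cut}
\begin{equation}\label{eq:oc}
\sum_{s\in\Sc_d}\pi_{sd}\,\rho_s^\top(h_{sd}-T_{sd}x)
\leq\mu+U\,(1-\Ind_d(x)).
\end{equation}
The constants $U_{sd}$ and $U$ lie in $[0,\infty]$. An infinite constant means
that the cut is imposed only for $x\in\X_d$. We require the following of them.

\begin{itemize}
\item[\textbf{B2}] For all $d\in\D$, all $s\in\Sc_d$ and all feasible
$x\notin\X_d$,
\[
\Psi_{sd}(x)\leq U_{sd}\qquad\text{and}\qquad Q_d(x)\leq Q(x)+U .
\]
\end{itemize}

This covers both forms of the master problem in \cite{PH}. Infinite constants
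give the form with implications, \cite[problem (4)]{PH}, and then B2 holds
automatically. For finite constants, B2 follows from
\begin{equation}\label{eq:global}
U_{sd}\geq\sup_{x\in\X}\Psi_{sd}(x),\qquad
U\geq\max_{d\in\D}\sup_{x\in\X}Q_d(x)-\min_{d\in\D}\inf_{x\in\X}Q_d(x).
\end{equation}
The first bound is assumption A2 of \cite{PH}. The second is the bound used in
the proof of \cite[Theorem 5]{PH}. Assumption A3 of \cite{PH} is printed with a
weaker bound, which Section~\ref{sec:example} shows to be insufficient.

\subsubsection{Convergence}

The two cuts have the same form. Each comes from a \emph{subproblem}
\[
V(x)=\inf\{g^\top z\mid Az=b(x),\ z\geq0\},
\]
which belongs to a region $\X_d$ and carries a number $\theta\in\{0,1\}$ and a
constant $M$.
\begin{itemize}
\item For \eqref{eq:fc}, take $V=\Psi_{sd}$, $\theta=0$ and $M=U_{sd}$. Here
$z=(y,w^+,w^-)$, and we put $\lambda=\sigma$.
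\item For \eqref{eq:oc}, take $V=Q_d$, $\theta=1$ and $M=U$. Here $z=(y_s)_s$,
$g=(\pi_{sd}q_{sd})_s$, $b(x)=(h_{sd}-T_{sd}x)_s$, and $A$ is block diagonal
with blocks $W_{sd}$. We put $\lambda=(\pi_{sd}\rho_s)_s$.
\end{itemize}
In this notation, a subproblem yields a cut at iteration $v$ only if
$x^v\in\X_d$ and $V(x^v)$ is a real number larger than $\theta\mu^v$. The cut is
\begin{equation}\label{eq:cut}
\lambda^\top b(x)\leq\theta\mu+M(1-\Ind_d(x)),
\qquad\text{where } A^\top\lambda\leq g\text{ and }\lambda^\top b(x^v)=V(x^v).
\end{equation}

\begin{theorem}\label{thm:cont}
Let \eqref{eq:sp} be feasible and bounded, and let B1 and B2 hold. For any
choice of optimal dual solutions, Algorithm~\ref{alg:ls} with cuts
\eqref{eq:fc} and \eqref{eq:oc} stops after finitely many iterations and
returns an optimal solution of \eqref{eq:sp}.
\end{theorem}

\begin{proof}
Consider the cut \eqref{eq:cut} added at an iteration $v$, and let
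$r=g-A^\top\lambda\geq0$. Whenever $Az=b(x)$,
\begin{equation}\label{eq:id}
g^\top z-\lambda^\top b(x)=r^\top z .
\end{equation}

\emph{Optimality.} Since $r^\top z\geq0$ for $z\geq0$, identity \eqref{eq:id}
gives $\lambda^\top b(x)\leq V(x)$. For feasible $x$ we also have
$V(x)\leq\theta Q(x)+M(1-\Ind_d(x))$: this is an equality in $\X_d$, and it is
B2 outside $\X_d$. Hence $(x,Q(x))$ is feasible in every master problem, and in
particular no master problem is infeasible. If the algorithm stops at iteration
$k$, then $\mu^k\geq Q(x^k)>-\infty$, so $(x^k,\mu^k)$ is optimal in
\eqref{eq:rmp}. Therefore
\begin{equation}\label{eq:opt}
c^\top x^k+Q(x^k)\leq c^\top x^k+\mu^k\leq c^\top x+Q(x)
\qquad\text{for every feasible }x .
\end{equation}

\emph{Termination.} For each iteration $i$ that adds a cut, fix an optimal
solution $z^i$ of the corresponding subproblem at $x^i$. Suppose that the
subproblem of iteration $v$ yields another cut at an iteration $l>v$. Then
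$x^l\in\X_d$, and $(x^l,\mu^l)$ satisfies the cut of iteration $v$. By
\eqref{eq:id},
\[
r^\top z^v=0,\qquad
r^\top z^l=V(x^l)-\lambda^\top b(x^l)\geq V(x^l)-\theta\mu^l>0 .
\]
As $r$, $z^v$ and $z^l$ are nonnegative, some coordinate is positive in $z^l$
and zero in $z^v$. Thus the support $\{j\mid z^i_j>0\}$ never repeats within a
subproblem. There are finitely many subproblems, each with finitely many
variables, so the algorithm stops.
\end{proof}

\subsection{Integer second stage}\label{sec:int}

Now let $\mathcal{Y}$ be arbitrary, for example a mixed-integer set. In place of
B1 and B2 we make the following assumption, which is implied by A4 and A5 of
\cite{PH}.

\begin{itemize}
\item[\textbf{B3}] $\X\subseteq\{0,1\}^{n_1}$, the real numbers $L_d$ satisfy
$L_d\leq Q(x)$ for $x\in\X_d$, and $U\geq\max_d L_d-\min_d L_d$.
\end{itemize}

On binary vectors, the Hamming distance to $x^v$ is the affine function
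\[
H_v(x)=\sum_{i:\,x^v_i=1}(1-x_i)+\sum_{i:\,x^v_i=0}x_i .
\]
For $x^v\in\X_d$, the feasibility and optimality cuts of
\cite[(12) and (13)]{PH}, which build on \cite{LL}, can be written as
\begin{align}
H_v(x)&\geq1,\label{eq:ifc}\\
\mu&\geq L_d+(Q(x^v)-L_d)(1-H_v(x))-U(1-\Ind_d(x)).\label{eq:ioc}
\end{align}

\begin{theorem}\label{thm:int}
Let \eqref{eq:sp} be feasible and bounded, and let B3 hold.
Algorithm~\ref{alg:ls} with cuts \eqref{eq:ifc} and \eqref{eq:ioc} adds at most
$|\X|$ cuts and returns an optimal solution of \eqref{eq:sp}.
\end{theorem}

\begin{proof}
At $x=x^v$ the two cuts read $0\geq1$ and $\mu\geq Q(x^v)$. A point that has
produced a cut is therefore either never visited again, or accepted at its next
visit. This gives at most $|\X|$ cuts.

Let $x\in\X_e$ be feasible. It satisfies \eqref{eq:ifc}, which is generated only
at infeasible points. The right-hand side of \eqref{eq:ioc} equals $Q(x)$ if
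$x=x^v$. Otherwise $H_v(x)\geq1$, and the right-hand side is at most
$L_d-U(1-\Ind_d(x))\leq L_e\leq Q(x)$. Hence $(x,Q(x))$ is feasible in every
master problem, and \eqref{eq:opt} holds at the last iteration.
\end{proof}

\subsection{A numerical example and the choice of constants}\label{sec:example}

This section is not needed for the proofs above. It explains why B2 takes the
place of assumption A3 of \cite{PH}. As printed, A3 admits any finite
\begin{equation}\label{eq:local}
U\geq\max_{d\in\D}\sup_{x\in\X_d}Q_d(x)-\min_{d\in\D}\inf_{x\in\X_d}Q_d(x).
\end{equation}
Unlike \eqref{eq:global}, this bounds $Q_d$ only on $\X_d$, although $U$ acts
only outside $\X_d$. With such a constant the method can return a suboptimal
point.

Take $\X_1=\{0\}$, $\X_2=\{1\}$, $c=1$ and $L=0$, with one scenario per
distribution and
\[
Q_1(x)=\min_{y\geq0}\{y\mid y=2+2x\},\qquad
Q_2(x)=\min_{y\geq0}\{y\mid y=0\}.
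\]
Both programs are feasible on all of $\X$, so A1 and A2 of \cite{PH} hold. The
objective value is $2$ at $x=0$ and $1$ at $x=1$. The constant $U=2$ satisfies
\eqref{eq:local}.

\medskip\noindent\textbf{Iteration 1.}
The master solution is $(x,\mu)=(0,0)$, and the unique optimal dual solution is
$\rho=1$. Since $1-\Ind_1(x)=x$ on $\X$, the cut is $\mu\geq2+2x-Ux=2$.

\medskip\noindent\textbf{Iteration 2.}
The unique master solution is $(0,2)$. As $Q(0)=2$, the method returns $x=0$,
which is not optimal.

\medskip
Here B2 requires $U\geq4$. With $U=4$ the cut is $\mu\geq2-2x$, and the second
iteration returns the optimal solution $x=1$.

One may also read the theorem of \cite{PH} as a statement about all sufficiently
large finite constants. Our proof gives this version too, even when B2 cannot be
met by finite constants.

\begin{proposition}\label{prop:large}
In the continuous case, let B1 hold and let \eqref{eq:sp} have an optimal
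solution $x^*$ of finite value. Suppose that the dual solutions are drawn from
fixed finite sets, such as the sets of extreme points used in \cite{PH}. Then
there is a finite $M_0$ such that the algorithm stops at an optimal solution
whenever $U$ and all $U_{sd}$ are at least $M_0$.
\end{proposition}

\begin{proof}
Let $M_0\geq0$ be an upper bound on the finitely many numbers
$\lambda^\top b(x^*)-\theta Q(x^*)$. The pair $(x^*,Q(x^*))$ satisfies the cuts
of its own region as in Theorem~\ref{thm:cont}, and all other cuts by the choice
of $M_0$. It is thus feasible in every master problem. The termination argument
does not involve the constants, and \eqref{eq:opt} with $x=x^*$ shows that the
returned point is optimal.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

For continuous second stages, convergence of the method of Pantuso and Hewitt
follows from identity \eqref{eq:id}. The sign of its right-hand side makes the
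cuts valid, and its zeros prevent a support from repeating. The constants that
switch a cut off in other regions affect only optimality.

The proof bounds the number of cuts by
$\sum_{d\in\D}\bigl(2^{n_2|\Sc_d|}+|\Sc_d|\,2^{n_2+2m_2}\bigr)$. This is far
above the numbers observed in \cite{PH}, often fewer than two cuts per
distribution. It would be useful to identify classes of problems for which such
behavior can be proved.

\end{document}
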